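# Almost sure global convergence of the two-term Hestenes-Stiefel method with a randomized Wolfe line search for analytic functions with bounded level sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** L. Zhang (2009) proved that a two-term version of the Hestenes-Stiefel (HS) method converges under the Wolfe line search when the objective is strongly convex. We remove convexity without restarting, truncating or regularizing the search direction. We impose one more condition on the line search. It holds for every Wolfe step when the objective is convex, and in general it is obtained by drawing the first trial step of a bracketing search at random. Under this condition, for every real analytic function with a bounded level set and every value $\rho\in[0,1)$ of the parameter of the method, the gradients satisfy $\sum_k\|g_k\|^p<\infty$ almost surely. The expected number of iterations needed to reach $\|g_k\|\le\varepsilon$ is $O(\varepsilon^{-p})$. The integer $p$ depends only on the function and the level set, and for a polynomial it is at most the degree. For Lipschitz gradients and a bounded level set, we obtain $\liminf\|g_k\|=0$ almost surely, provided that lines meet level surfaces in sets of length zero. This result contains Zhang's theorem. The analysis also covers the classical HS and Polak-Ribière-Polyak (PRP) methods with exact minimization inside the random bracket.

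**Mathematical subject classification:** 90C30, 90C26, 65K05.

**Key words:** HS method, nonconvex minimization, randomized line search, global convergence, iteration complexity.

## 1 Introduction

We study the unconstrained problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

where $f$ has a continuous gradient $g$. A line search method produces the points

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0. \tag{1.2}$$

We use the Euclidean norm and write

$$f_k=f(x_k),\quad g_k=g(x_k),\quad s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k,\quad \Delta_k=f_k-f_{k+1}.$$

The initial level set is $\Omega=\{x: f(x)\le f(x_0)\}$.

The two-term HS method of Zhang [18] has a parameter $\rho\in[0,1]$ and uses the directions

$$d_0=-g_0,\qquad d_{k+1}=-\theta_{k+1}g_{k+1}+\beta^{HS}_{k+1}d_k, \tag{1.3}$$

where

$$\beta^{HS}_{k+1}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k},\qquad 
\theta_{k+1}=1+\beta^{HS}_{k+1}\frac{g_{k+1}^Td_k}{\|g_{k+1}\|^2}-\rho\,\frac{g_{k+1}^Td_k}{d_k^Ty_k}. \tag{1.4}$$

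If $g_{k+1}^Td_k=0$ for all $k$, it coincides with the HS method [9] and the PRP method [14, 15]. For $0<\delta<\sigma<1$, the Wolfe conditions are

$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k, \tag{1.5}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{1.6}$$

In the strong Wolfe conditions, (1.6) is replaced by

$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k. \tag{1.7}$$

Theorem 3.4 of [18] states that $\|g_k\|\to0$ under the Wolfe conditions if $\rho<1$, $\Omega$ is bounded, and $f$ is strongly convex with a Lipschitz gradient near $\Omega$. Its proof gives $\sum\|g_k\|^2<\infty$. Corollary 3.5 of [18] treats $\rho=1$ under the strong Wolfe conditions with $\sigma<1/2$. Explicit rates for the PRP method with exact line searches, also under strong convexity, were obtained by Das Gupta et al. [4].

The convexity hypothesis cannot simply be deleted. Powell [17] found nonconvex functions with bounded level sets on which the PRP method with exact line searches keeps the gradients away from zero. Dai [3] gave a counterexample with Wolfe steps. Recently Diao [5] gave one, with unbounded iterates, for every pair of Wolfe constants.

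Two kinds of remedy have been developed. The first changes the direction. Gilbert and Nocedal [6] and Hager and Zhang [8] truncate the conjugate gradient parameter. The nonconvex results of [18] for the HS method either truncate it or, following Li and Fukushima [10], add a multiple of $s_k$ to $y_k$. The second remedy replaces the Wolfe conditions by a backtracking rule, as in Grippo and Lucidi [7], Zhang et al. [19] and Zhou [21]. The general theory of descent methods for analytic functions [1] requires an angle condition, which (1.3) does not supply.

The earlier result closest to ours is due to Powell [16]: the PRP method with exact line searches satisfies $\liminf\|g_k\|=0$ if $s_k\to0$. By results of Ortega and Rheinboldt [13, Chapter 14], bounded iterates satisfy $s_k\to0$ if $f$ is constant on no segment and decreases monotonically along every step. This argument gives neither a rate nor the full limit. Nor does it apply to Wolfe steps, which may cross valleys and ridges.

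In this paper we keep both the direction (1.3) and the Wolfe conditions. We add a requirement on the line search, called Condition R. It is automatic for convex functions, and otherwise it costs one random number per iteration. For bounded $\Omega$, and Wolfe steps satisfying Condition R, we prove the following.

1. If $g$ is Lipschitz on $\Omega$ and lines meet the level surfaces in $\Omega$ in sets of length zero, then $\liminf\|g_k\|=0$ almost surely (Theorem 3.2). This contains Theorem 3.4 and Corollary 3.5 of [18].
2. If $f\in C^p$, $p\geq2$, and its first $p$ derivatives along a line never vanish together in $\Omega$, then $\min_{k\le N}\|g_k\|=O(N^{-1/p})$ with probability at least $1-2^{-N}$ (Theorem 3.4).
3. If in addition a weak Łojasiewicz inequality holds, and either $\rho<1$ or (1.7) is used, then $\sum\|g_k\|^p<\infty$ almost surely (Theorem 3.6).

All these hypotheses on $f$ hold for every real analytic function with a bounded level set. They also hold, with $p=2n$, for generic smooth functions with a bounded level set. To our knowledge, neither almost sure convergence nor a polynomial iteration bound was known on these classes for the unmodified method with Wolfe steps.

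Section 2 introduces Condition R and a line search that satisfies it. Section 3 contains the convergence theorems. Section 4 applies them to analytic and generic functions and to related methods. Section 5 shows that restrictions on both the line search and the function are needed.

## 2 A line search condition and algorithms

We first state the method of [18].

**Algorithm 2.1** (two-term HS method)**:**

Step 0: Fix $\rho\in[0,1]$ and $x_0\in\mathbb R^n$, and put $k=0$.

Step 1: If $g_k=0$, stop. Otherwise form $d_k$ from (1.3)–(1.4).

Step 2: Obtain $\alpha_k$ from a line search and define $x_{k+1}$ by (1.2).

Step 3: Increase $k$ by one and return to Step 1.

If the algorithm stops at $x_k$, we put $x_j=x_k$ for $j>k$. Conditions on the steps are imposed only before it stops.

The line search may use random numbers. We denote by $\mathcal F_k$ the $\sigma$-field of all information available before the $k$th line search. It determines $x_k$ and $d_k$.

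**Condition R.** There are a constant $M\ge1$ and positive $\mathcal F_{k+1}$-measurable random variables $\tau_k$ such that, for all $k$:

(R1) $\alpha_k\le M\tau_k$ and $0\le f_k-f(x_k+\tau_kd_k)\le M\Delta_k$;

(R2) given $\mathcal F_k$, the variable $\ln\tau_k$ has a density bounded by $M$.

One may think of $\tau_k$ as a trial step. The accepted step need not have a density; for example, it may be an exact local minimizer along $d_k$. By (R1), $\Delta_k\ge0$, and both $x_k$ and $x_k+\tau_kd_k$ lie in $\Omega$.

The following search satisfies Condition R. Apart from the random factor in Step 0, it is a bracketing scheme of a familiar type (compare [12]). Assume that $\Omega$ is bounded and $g_k^Td_k<0$, and put

$$\phi(\alpha)=f(x_k+\alpha d_k),\qquad \psi(\alpha)=\phi(\alpha)-\phi(0)-\delta\alpha\phi'(0).$$

**Algorithm 2.2** (randomized Wolfe line search)**:**

Step 0: Choose any $\mathcal F_k$-measurable guess $\bar\alpha>0$. Draw $U$ uniformly from $[0,1)$, independently of $\mathcal F_k$, and put $\tau=2^U\bar\alpha$.

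Step 1: Halve $\tau$ as long as $\psi(\tau)>0$. Then double $\tau$ as long as $\psi(2\tau)\le\psi(\tau)$.

Step 2: Return any Wolfe step $\alpha_k\in(0,2\tau]$ with $\phi(\alpha_k)\le\phi(\tau)$.

Step 1 is finite, because $\psi'(0)<0$ and $\psi(\alpha)>0$ for large $\alpha$. It ends with $\psi(\tau)\le0$ and $\psi(2\tau)>\psi(\tau)$.

Step 2 can always be carried out, even with the strong Wolfe conditions. Let $\alpha$ minimize $\phi$ on $\{t\in[0,2\tau]:\psi(t)\le\psi(\tau)\}$. Then $\phi(\alpha)\le\phi(\tau)<\phi(0)$ and $0<\alpha<2\tau$. If $\phi'(\alpha)>0$, a small move to the left would decrease both $\phi$ and $\psi$. If $\psi'(\alpha)<0$, a small move to the right would do so. Hence $\delta\phi'(0)\le\phi'(\alpha)\le0$.

For (1.5)–(1.6), bisection finds a suitable step in finitely many evaluations. Start from $[l,r]=[\tau,2\tau]$. While $\phi'(l)<\sigma\phi'(0)$, let $w$ be the midpoint, and put $r=w$ if $\psi(w)>\psi(l)$ and $l=w$ otherwise. The relations $l\ge\tau$, $\psi(l)\le\psi(\tau)$ and $\psi(r)>\psi(l)$ are preserved, so $\phi(l)\le\phi(\tau)$. If the loop were infinite, the common limit $z$ of $l$ and $r$ would satisfy both $\psi'(z)\ge0$ and $\psi'(z)\le(\sigma-\delta)\phi'(0)<0$. So the loop ends, and we may return $l$.

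**Lemma 2.1.** *Let $\Omega$ be bounded and let the $d_k$ be descent directions. Condition R holds in each of the following cases.*

(a) *The steps are computed by Algorithm 2.2.*

(b) *The set $\Omega$ is convex, $f$ is convex on $\Omega$, and $\{\alpha_k\}$ is any fixed sequence satisfying (1.5).*

(c) *$\{\alpha_k\}$ is any fixed sequence such that $f(x_k+\alpha d_k)$ is nonincreasing for $\alpha\in[0,\alpha_k]$.*

**Proof.** In case (a), let $\tau_k$ be the final value of $\tau$. Then (R1) holds with $M=2$. Since $\tau_k=2^{U+j}\bar\alpha$ for some integer $j$, every Borel set $E$ satisfies

$$P(\ln\tau_k\in E\mid\mathcal F_k)\le\sum_{j\in\mathbb Z}P\big(\ln\bar\alpha+(U+j)\ln2\in E\mid\mathcal F_k\big)=\frac{|E|}{\ln 2},$$

where $|E|$ is the Lebesgue measure. This gives (R2).

In cases (b) and (c), put $\tau_k=2^{-U_k}\alpha_k$, where the $U_k$ are independent and uniform on $[0,1)$. Then $\alpha_k\le2\tau_k$, and (R2) holds for any $M\ge2$. In case (c), (R1) is immediate. In case (b), convexity and (1.5) give

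$$0\le f_k-f(x_k+\tau_kd_k)\le-\tau_kg_k^Td_k\le\Delta_k/\delta .\qquad\square$$

**Remark 2.1.** In cases (b) and (c) the iterates do not depend on the auxiliary variables $U_k$. Any statement about the iterates that has positive probability is then true. Our theorems are therefore deterministic in these two cases.

**Remark 2.2.** A trial point in Step 1 that already satisfies the Wolfe conditions may be accepted at once. The proof of (a) applies with $\tau_k=\alpha_k$.

## 3 Convergence properties

Throughout this section, $\{x_k\}$ is generated by Algorithm 2.1 with $\rho\in[0,1]$. We use only (1.6) and Condition R, and not (1.5).

**Assumption A.** The set $\Omega$ is bounded, and there is $L>0$ such that $\|g(x)-g(z)\|\le L\|x-z\|$ for all $x,z\in\Omega$.

Let $\omega$ be the diameter of $\Omega$ and let $\Gamma=\max_\Omega\|g\|$. We put

$$u_k=\frac{d_k}{\|d_k\|},\qquad a_k=-g_k^Tu_k,\qquad b_k=g_{k+1}^Tu_k,\qquad \gamma_N=\min_{0\le k\le N}\|g_k\|.$$

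The first inequality of the next lemma quantifies the observation of Powell [16], formalized as Property (∗) in [6], that a short step improves the next direction. The second says that the search line turns little when the new slope is small.

**Lemma 3.1.** *Let the steps satisfy (1.6), and put $\kappa=3/(1-\sigma)$. Then $a_k>0$ whenever $g_k\ne0$. If $g_{k+1}\neq0$, then*

$$a_k\|g_{k+1}\|\le\kappa\,a_{k+1}\|y_k\|. \tag{3.1}$$

*If moreover $\rho<1$ or the steps satisfy (1.7), then*

$$\operatorname{dist}(u_{k+1},\mathbb Ru_k)\le a_{k+1}\frac{\|g_{k+1}\|+\kappa'\|y_k\|}{\|g_{k+1}\|^2}, \tag{3.2}$$

*where $\kappa'$ depends only on $\sigma$ and $\rho$.*

**Proof.** We have $a_0=\|g_0\|$. Suppose that $a_k>0$. By (1.6), $b_k\ge-\sigma a_k$, so

$$\|y_k\|\ge a_k+b_k\ge(1-\sigma)a_k,\qquad h_k:=a_k+(1-\rho)b_k\ge(1-\sigma)a_k .$$

Formulas (1.3)–(1.4) can be written as $d_{k+1}=\frac{h_k}{a_k+b_k}\tilde d$, where

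$$\tilde d=-g_{k+1}+\frac{g_{k+1}^Ty_k}{h_k}\Big(u_k-\frac{b_k}{\|g_{k+1}\|^2}g_{k+1}\Big).$$

The vector in parentheses is orthogonal to $g_{k+1}$ and has norm at most one. Hence $a_{k+1}=\|g_{k+1}\|^2/\|\tilde d\|>0$, and

$$\frac{\|g_{k+1}\|}{a_{k+1}}=\frac{\|\tilde d\|}{\|g_{k+1}\|}\le1+\frac{\|y_k\|}{h_k}\le\frac{2\|y_k\|}{(1-\sigma)a_k}.$$

This proves (3.1). Next,

$$\operatorname{dist}(\tilde d,\mathbb Ru_k)\le\|g_{k+1}\|+\|y_k\|\,|b_k|/h_k .$$

If $|b_k|\le\sigma a_k$, then $|b_k|/h_k\le\sigma/(1-\sigma)$. Otherwise $b_k>0$ and, by hypothesis, $\rho<1$, so $|b_k|/h_k\le1/(1-\rho)$. Division by $\|\tilde d\|$ gives (3.2). $\square$

Suppose that Assumption A and Condition R hold and that $g_N\ne0$, $N\geq1$. Multiplying (3.1) over $k<N$ gives

$$\prod_{k=0}^{N}\|g_k\|\le a_N(\kappa L)^N\prod_{k=0}^{N-1}\|s_k\|. \tag{3.3}$$

Since $a_N\le\|g_N\|$, it follows that

$$\gamma_N\le\kappa L\Big(\prod_{k=0}^{N-1}\|s_k\|\Big)^{1/N}. \tag{3.4}$$

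This also holds if $g_N=0$. Thus it is enough for the steps to be short in geometric mean, and occasional long steps do no harm.

**Assumption B.** For every $x\in\Omega$ and every unit vector $u$, the set $\{t>0:f(x+tu)=f(x)\}$ has Lebesgue measure zero.

**Theorem 3.2.** *Let Assumptions A and B hold, and let the steps satisfy (1.6) and Condition R. Then $\liminf_{k\to\infty}\|g_k\|=0$ almost surely.*

**Proof.** For $\varepsilon>0$, let

$$\lambda(\varepsilon)=\sup_{x\in\Omega,\ \|u\|=1}\big|\{t\in[0,\omega]:|f(x+tu)-f(x)|\le\varepsilon\}\big|.$$

We claim that $\lambda(\varepsilon)\to0$ as $\varepsilon\to0$. Otherwise, by compactness, there are $\varepsilon_j\to0$ and pairs $(x^j,u^j)\to(x,u)$ whose sets have measure at least some $c>0$. The points of $[0,\omega]$ that lie in infinitely many of these sets form a set of measure at least $c$. Each of them satisfies $f(x+tu)=f(x)$, contrary to Assumption B.

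Put $t_k=\tau_k\|d_k\|$, so that $t_k\le\omega$. By (R2), the conditional density of $t_k$ at $t$ is at most $M/t$. Fix $\eta\in(0,\omega)$, and let $I_k$ be the indicator of the event $\{\|s_k\|>\eta,\ \Delta_k\le\varepsilon\}$. On this event, (R1) gives $t_k>\eta/M$ and $|f(x_k+t_ku_k)-f_k|\le M\varepsilon$. Therefore, for a sufficiently small fixed $\varepsilon$,

$$P(I_k=1\mid\mathcal F_k)\le M^2\lambda(M\varepsilon)/\eta\le1/4 .$$

The strong law of large numbers for bounded martingale differences gives $\limsup N^{-1}\sum_{k<N}I_k\le1/4$ almost surely. Also, $\Delta_k>\varepsilon$ for only finitely many $k$. So, almost surely, for all large $N$ at least half of the first $N$ steps have length at most $\eta$. Then (3.4) yields $\gamma_N\le\kappa L\sqrt{\eta\omega}$.

Letting $\eta\to0$ along a sequence, we obtain $\gamma_N\to0$ almost surely, which is the assertion. $\square$

**Remark 3.1.** Theorem 3.2 contains Theorem 3.4 and Corollary 3.5 of [18]. Under their hypotheses, $g$ is strongly monotone on $\Omega$. A segment with endpoints in $\Omega$ cannot leave $\Omega$, since the slope of $f$ would be nonnegative where it leaves and nonpositive where it returns. Thus $\Omega$ is convex, $f$ is strictly convex on it, and Assumption B holds. By Lemma 2.1(b) and Remark 2.1, the theorem applies deterministically to every sequence of Wolfe steps. A subsequence of $\{x_k\}$ then tends to the unique minimizer. Since $f_k$ decreases, so does the whole sequence.

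To obtain a rate we use a quantitative form of Assumption B. A $C^2$ function with a positive definite Hessian satisfies it with $p=2$.

**Assumption C.** For some integer $p\ge2$, $f\in C^p(\mathbb R^n)$. For every $x\in\Omega$ and every unit vector $u$, at least one of the first $p$ derivatives of $t\mapsto f(x+tu)$ is nonzero at $t=0$.

Under Assumptions A and C, compactness and uniform continuity provide $\mu,\ell>0$ with the following property. For every $x\in\Omega$ and every unit vector $u$, there is $m\in\{1,\dots,p\}$ such that

$$\Big|\frac{d^m}{dt^m}f(x+tu)\Big|\ge\mu\quad\text{for all }|t|\le\ell. \tag{3.5}$$

We also use the mean value theorem for divided differences. If $\varphi\in C^m$ and $|\varphi^{(m)}|\ge\mu$ on an interval containing distinct points $r_0,\dots,r_m$, it gives

$$\frac{\mu}{m!}\le\sum_{i=0}^m\frac{|\varphi(r_i)|}{\prod_{j\ne i}|r_i-r_j|}. \tag{3.6}$$

For strongly convex functions, Wolfe steps satisfy $\|s_k\|^2=O(\Delta_k)$. The next lemma is a probabilistic substitute for this bound. Its proof adapts a standard argument for sublevel set estimates (see [2]) to the measure $dt/t$. Define

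$$\zeta_k=\|s_k\|^p/\Delta_k,$$

with $\zeta_k=\infty$ if $\Delta_k=0$ and $s_k\neq0$, and $\zeta_k=0$ once the algorithm has stopped.

**Lemma 3.3.** *Under Assumptions A and C and Condition R, there is a constant $K$ such that*

$$P(\zeta_k>z\mid\mathcal F_k)\le Kz^{-1/p}\quad\text{for all }k\text{ and all }z>0. \tag{3.7}$$

**Proof.** Put $\varepsilon=M^{p+1}/z$ and $\varphi(t)=f_k-f(x_k+tu_k)$. If $\zeta_k>z$, then (R1) shows that $t_k=\tau_k\|d_k\|$ belongs to

$$E=\{t>0:0\le\varphi(t)\le\varepsilon t^p\}.$$

By (R2), the probability in (3.7) is at most $M\int_Edt/t$.

For $t\in E$ we have $x_k+tu_k\in\Omega$, so $E\subset(0,\omega]$. Divide $(0,\omega]$ into $\lceil\omega/\ell\rceil$ intervals of length at most $\ell$, and let $J$ be one that meets $E$. Applying (3.5) at a point $x_k+tu_k$ with $t\in E\cap J$, we find $m\in\{1,\dots,p\}$ with $|\varphi^{(m)}|\ge\mu$ on $J$.

Suppose that $0<\eta\le1$ and $\int_{E\cap J}dt/t>2p\eta$. We can then choose $r_0,\dots,r_m\in E\cap J$ successively with $|\ln r_i-\ln r_j|\ge\eta$ for $i\neq j$, because each chosen point excludes a set of $dt/t$-measure $2\eta$. For $i\ne j$,

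$$|r_i-r_j|\ge(1-\exp(-\eta))\,r_i\ge\eta r_i/2 .$$

Hence (3.6) gives

$$\mu/p!\le(p+1)\,\varepsilon\max\{1,\omega\}^p(2/\eta)^p .$$

That is, $\eta\le c_1\varepsilon^{1/p}$, where $c_1$ depends only on $p,\mu,\omega$.

Now take $\eta=2c_1\varepsilon^{1/p}$. If $\eta\le1$, we conclude that $\int_{E\cap J}dt/t\le2p\eta$ for each $J$. The probability in (3.7) is then at most $2pM\lceil\omega/\ell\rceil\eta$. If $\eta>1$, this bound holds trivially. Since $\eta$ is a constant multiple of $z^{-1/p}$, (3.7) follows. $\square$

**Theorem 3.4.** *Let Assumptions A and C hold, and let the steps satisfy (1.6) and Condition R. Put $C_0=4\kappa L(1+K)^2(f_0-\min f)^{1/p}$. Then*

$$P\big(\gamma_N>C_0N^{-1/p}\big)\le2^{-N}\quad\text{for all }N\ge1. \tag{3.8}$$

*Consequently, almost surely $\gamma_N\le C_0N^{-1/p}$ for all large $N$. The first index $k$ with $\|g_k\|\le\varepsilon$ has expectation at most $(C_0/\varepsilon)^p+2$.*

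**Proof.** By (3.7),

$$\mathbb E\big[\zeta_k^{1/(2p)}\mid\mathcal F_k\big]\le1+\int_1^\infty Kw^{-2}\,dw=1+K .$$

Thus $W_N=\prod_{k<N}\zeta_k^{1/(2p)}$ has expectation at most $(1+K)^N$. By Markov's inequality, $W_N\le(2+2K)^N$ with probability at least $1-2^{-N}$. On this event, (3.4) and the inequality of arithmetic and geometric means give

$$\gamma_N\le\kappa L\,W_N^{2/N}\Big(\frac1N\sum_{k<N}\Delta_k\Big)^{1/p}\le C_0N^{-1/p}.$$

This proves (3.8), and the almost sure statement follows from the Borel-Cantelli lemma. The expectation in question equals $\sum_{N\ge0}P(\gamma_N>\varepsilon)$. We bound the terms with $N\ge(C_0/\varepsilon)^p$ by (3.8) and the others by one. $\square$

We now pass from the smallest gradient to all gradients. The difficulty is that $a_k$ may be exponentially small in $k$. Geometric growth of the slopes, which is all that (3.1) gives directly, could then take too long to repair the direction. We show that the recovery is doubly exponential. While the slopes are tiny, the iterates stay close to critical points of $f$ on a single line. Two out of any $p$ consecutive iterates must then nearly coincide, and this forces an extremely short step.

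**Lemma 3.5.** *Let Assumptions A and C hold, and let the steps satisfy (1.6) and Condition R. If $\rho=1$, assume also (1.7). For every $Q\ge1$ there is a nonrandom $T_0$ with the following property. If $T\ge T_0$ is an integer and*

$$\|g_k\|\ge T^{-Q},\qquad a_k\ge\exp(-T^Q), \tag{3.9}$$

$$\zeta_j\le T^{2p}\quad\text{for }k\le j<k+T, \tag{3.10}$$

*then*

$$\|g_k\|^p\le(2L)^p\,T^{3p}\sum_{j=k}^{k+T-1}\Delta_j. \tag{3.11}$$

**Proof.** If $\|s_j\|>\|g_k\|/(2LT)$ for some $j$ with $k\le j<k+T$, then (3.11) follows from (3.10). We therefore suppose that

$$\|s_j\|\le\frac{\|g_k\|}{2LT}\quad\text{for }k\le j<k+T \tag{3.12}$$

and derive a contradiction for large $T$. Below, the constants $C$ and the required size of $T$ depend only on $f,\Omega,L,p,\sigma,\rho,Q$. Since $f\in C^2(\mathbb R^n)$, both $f$ and $g$ are Lipschitz on a ball containing the $\ell$-neighborhood of $\Omega$.

By (3.12), for $k\le j<k+T$,

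$$\|g_{j+1}\|\ge\|g_k\|/2\ge T^{-Q}/2,\qquad \|y_j\|\le\|g_{j+1}\|/T. \tag{3.13}$$

For $T\ge2\kappa$, (3.1) then gives $a_j\le a_{j+1}/2$. As $a_{k+T}\le\Gamma$, we obtain

$$a_j\le\Gamma\,2^{-T/2}\quad\text{for }k\le j\le k+T/2. \tag{3.14}$$

Fix $j\ge k$ with $j+p\le k+T/2$, and put $\bar a=a_{j+p}$ and $\varepsilon=T^Q\bar a$. Then $a_i\le\bar a\le\varepsilon$ for $j\le i\le j+p$. By (3.14), $\varepsilon<\min\{1,\mu\}$ when $T$ is large.

*The iterates lie near a line.* By (3.2) and (3.13), for $T\ge\kappa'$,

$$\operatorname{dist}(u_{i+1},\mathbb Ru_i)\le4\varepsilon\quad\text{for }j\le i<j+p .$$

Unit vectors satisfy $\min_\pm\|u'\pm u\|\le\sqrt2\operatorname{dist}(u',\mathbb Ru)$. Hence there are signs $\nu_i\in\{-1,1\}$ with $\|u_i-\nu_iu_j\|\le C\varepsilon$ for $j\le i\le j+p$. Put $r_i=\sum_{l=j}^{i-1}\nu_l\|s_l\|$. Then

$$\|x_i-x_j-r_iu_j\|\le C\varepsilon, \tag{3.15}$$

and $|r_i|\le p\Gamma/(2LT)\le\ell$ for large $T$. The function $\varphi(t)=f(x_j+tu_j)$ satisfies

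$$|\varphi'(r_i)|\le|g_i^Tu_j|+C\varepsilon\le a_i+\Gamma\|u_i-\nu_iu_j\|+C\varepsilon\le C\varepsilon .$$

*Two iterates nearly coincide.* Let $m$ be given by (3.5) for the pair $(x_j,u_j)$. Since $|\varphi'(0)|=a_j<\mu$, we have $m\ge2$. Let $\eta$ be the least distance between two of the $m$ numbers $r_j,\dots,r_{j+m-1}$. If $\eta>0$, then (3.6), applied to $\varphi'$ with order $m-1$, gives

$$\frac{\mu}{(m-1)!}\le\frac{mC\varepsilon}{\eta^{m-1}} .$$

So in all cases $\eta\le C\varepsilon^{1/(m-1)}\le C\varepsilon^{1/p}$. By (3.15), there are indices $j\le i<i'<j+p$ with $\|x_i-x_{i'}\|\le C\varepsilon^{1/p}$.

*One step is extremely short.* The function values are nonincreasing, so

$$\Delta_i\le f_i-f_{i'}\le C\varepsilon^{1/p}.$$

By (3.10), $\|s_i\|\le CT^2\varepsilon^{1/p^2}$. Now (3.1) and (3.13) give

$$a_j\le a_i\le2\kappa L\,T^Q\|s_i\|\,\bar a\le C\,T^{2Q+2}\,\bar a^{\,1+1/p^2}.$$

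By (3.14), $CT^{2Q+2}\bar a^{1/(2p^2)}\le1$ for large $T$. Therefore

$$a_j\le a_{j+p}^{\,1+1/(2p^2)} .$$

Apply this for $j=k,k+p,\dots,k+(N-1)p$, where $N=\lfloor T/(2p)\rfloor$. By (3.14), $\ln(1/a_{k+Np})\ge1$ for large $T$. It follows that

$$\ln\frac1{a_k}\ge\Big(1+\frac1{2p^2}\Big)^{\lfloor T/(2p)\rfloor}.$$

For large $T$ the right side exceeds $T^Q$, which contradicts (3.9). $\square$

Our last assumption is a weak form of the Łojasiewicz inequality.

**Assumption D.** There are a finite nonempty set $V\subset\mathbb R$ and a constant $c>0$ such that $\|g(x)\|\ge c\operatorname{dist}(f(x),V)$ for all $x\in\Omega$.

We can now prove the main result.

**Theorem 3.6.** *Let Assumptions A, C and D hold, and let the steps satisfy (1.6) and Condition R. If $\rho=1$, assume also (1.7). Then, almost surely,*

$$\sum_{k=0}^\infty\|g_k\|^p<\infty .$$

*In particular, $\lim_{k\to\infty}\|g_k\|=0$ almost surely.*

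**Proof.** There is nothing to prove if the algorithm stops. By Theorem 3.4 and Assumption D, the limit of the monotone sequence $\{f_k\}$ belongs to $V$ almost surely. Fix $v\in V$, and let $E_v$ be the event that the algorithm does not stop and $f_k\to v$. It suffices to prove the assertion almost surely on $E_v$.

Put $q=6p+4$, $Q=pq+1$ and $e_k=\max\{f_k-v,0\}$. When $e_k>0$, let

$$T_k=\lceil e_k^{-1/q}\rceil .$$

By (3.7), all $\zeta_k$ are finite almost surely, so $f$ decreases strictly at each step. We discard the exceptional null set. Then $e_k>0$ and $T_k\to\infty$ on $E_v$.

We first show that, almost surely on $E_v$, (3.9) holds with $T=T_k$ for all large $k$. For large $j$ we have $\operatorname{dist}(f_j,V)=e_j$, and so $\|g_j\|\ge ce_j$. The finitely many earlier gradients are nonzero, and $e_k$ decreases to zero. Together with Theorem 3.4, this gives, for large $k$,

$$cT_k^{-q}\le ce_k\le\gamma_k\le C_0k^{-1/p}.$$

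In particular, $k=O(T_k^{pq})$. By (3.3), $a_k\ge\gamma_k^{k+1}/(\kappa L\omega)^k$, so

$$\ln(1/a_k)\le O(T_k^{pq}\ln T_k).$$

Both inequalities in (3.9) follow from the choice of $Q$.

Let $S_k\in\mathcal F_k$ be the event on which all of the following hold:

- $0<e_k\le1$ and $T_k\ge\max\{T_0,4K\}$;
- (3.9) holds with $T=T_k$;
- $P(E_v\mid\mathcal F_k)\ge3/4$.

By Lévy's zero-one law, $P(E_v\mid\mathcal F_k)\to1$ almost surely on $E_v$. Hence, almost surely on $E_v$, the event $S_k$ occurs for all large $k$.

Let $S_k'$ be the part of $S_k\cap E_v$ on which (3.10) holds with $T=T_k$. The integer $T_k$ is $\mathcal F_k$-measurable. By (3.7) and the tower property, on $S_k$ the conditional probability that (3.10) fails is at most $T_k\cdot KT_k^{-2}\le1/4$. Therefore

$$P(S_k'\mid\mathcal F_k)\ge1/2\quad\text{on }S_k. \tag{3.16}$$

On $S_k'$, Lemma 3.5 applies. Moreover, $T_k\le2e_k^{-1/q}$ there, so for $k\le j<k+T_k$,

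$$T_k^{3p}\le\frac{T_k^{q/2}}{(j-k+1)^2}\le\frac{2^{q/2}\,e_j^{-1/2}}{(j-k+1)^2},\qquad 
\Delta_j\,e_j^{-1/2}\le2\big(\sqrt{e_j}-\sqrt{e_{j+1}}\big).$$

Thus (3.11) yields

$$\mathbf 1_{S_k'}\|g_k\|^p\le C_1\sum_{j\ge k}\frac{\sqrt{e_j}-\sqrt{e_{j+1}}}{(j-k+1)^2},\qquad C_1=2^{q/2+1}(2L)^p .$$

The sum of the right side over all $k$ is at most $2C_1\sqrt{e_0}$. Since $g_k$ is $\mathcal F_k$-measurable, (3.16) gives

$$\mathbb E\sum_k\mathbf 1_{S_k}\|g_k\|^p\le2\,\mathbb E\sum_k\mathbf 1_{S_k'}\|g_k\|^p\le4C_1\sqrt{e_0}.$$

So $\sum_k\mathbf 1_{S_k}\|g_k\|^p$ is finite almost surely. Almost surely on $E_v$, it differs from $\sum_k\|g_k\|^p$ in only finitely many terms. $\square$

For a strongly convex $C^2$ function we may take $p=2$ and $V=\{\min f\}$. Theorem 3.6 then returns the estimate $\sum\|g_k\|^2<\infty$ of [18].

## 4 Applications

We first verify the assumptions for two large classes of nonconvex functions.

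**Corollary 4.1.** *Let $f$ be real analytic on $\mathbb R^n$ and let $\Omega$ be bounded. Then Assumptions A, C and D hold for some $p$. If $f$ is a polynomial, $p$ may be taken to be its degree.*

*Consequently, Algorithm 2.1 with $\rho\in[0,1)$ and the line search of Algorithm 2.2 satisfies (3.8), and $\sum\|g_k\|^p<\infty$ almost surely. The same holds for $\rho=1$ if strong Wolfe steps are returned.*

**Proof.** Assumption A is clear. Let $x\in\Omega$ and $\|u\|=1$. The analytic function $t\mapsto f(x+tu)$ is not constant, since $\Omega$ contains no line. So one of its derivatives, of order $m\ge1$ say, is nonzero at $0$. For each $m$ this is an open condition on $(x,u)$, and compactness gives Assumption C. For a polynomial, $m$ cannot exceed the degree.

The Łojasiewicz gradient inequality [11] states that every stationary point $\bar x$ of an analytic function has a neighborhood on which

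$$|f(x)-f(\bar x)|^\vartheta\le C\|g(x)\|$$

for some $\vartheta\in(0,1)$ and $C>0$. After shrinking the neighborhood, the inequality also holds with exponent one. Finitely many such open neighborhoods cover the stationary points in $\Omega$, and $\|g\|$ is bounded away from zero on the rest of $\Omega$. This gives Assumption D.

The conclusions follow from Lemma 2.1(a) and Theorems 3.4 and 3.6. $\square$

**Corollary 4.2.** *Let $F\in C^{2n+1}(\mathbb R^n)$. For Lebesgue almost every polynomial $\pi$ of degree at most $2n$, the function $f=F+\pi$ satisfies Assumptions A, C and D with $p=2n$ whenever $\Omega$ is bounded. The convergence conclusions of Corollary 4.1 then hold with $p=2n$.*

**Proof.** Let $\mathcal P$ be the space of these polynomials. Consider the map that sends $(x,u,\pi)\in\mathbb R^n\times S^{n-1}\times\mathcal P$ to the first $2n$ derivatives of $t\mapsto(F+\pi)(x+tu)$ at $0$. It is $C^1$, and its derivative with respect to $\pi$ is onto $\mathbb R^{2n}$. Its zero set is therefore a $C^1$ manifold of dimension $\dim\mathcal P-1$, whose projection to $\mathcal P$ has measure zero. This gives Assumption C.

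Fix the terms of $\pi$ of degree at least two. Sard's theorem, applied to the gradient, shows that all stationary points of $f$ are nondegenerate for almost every linear term. By Fubini's theorem this holds for almost every $\pi$. Near a nondegenerate stationary point $\bar x$ we have $|f(x)-f(\bar x)|\le C\|g(x)\|$. Assumption D follows as in the preceding proof. $\square$

Since Section 3 does not use (1.5), it also covers exact line searches.

**Corollary 4.3.** *Let Assumptions A, C and D hold, and consider the classical HS or PRP method without restarts.*

(a) *Compute $\tau$ by Steps 0 and 1 of Algorithm 2.2 with $\delta=0$. Let $\alpha_k\in(0,2\tau]$ be any point with $\phi'(\alpha_k)=0$ and $\phi(\alpha_k)\le\phi(\tau)$. Then (3.8) holds, and $\sum\|g_k\|^p<\infty$ almost surely.*

(b) *Let $\alpha_k$ be the first positive stationary point, or the first positive local minimizer, of $\phi$. Then $\gamma_N\le C_0N^{-1/p}$ for all $N\geq1$, and $\sum\|g_k\|^p<\infty$.*

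**Proof.** In (a), a minimizer of $\phi$ on $[0,2\tau]$ is an interior point, so a suitable $\alpha_k$ exists. In both cases $g_{k+1}^Td_k=0$. Hence (1.7) holds and the method coincides with Algorithm 2.1. Condition R follows from the proof of Lemma 2.1(a) in the first case and from Lemma 2.1(c) in the second. Apply Theorems 3.4 and 3.6 and Remark 2.1. $\square$

Finally, consider the three-term methods of Zhang et al. [19, 20], with $d_0=-g_0$ and

$$d_{k+1}=-g_{k+1}+\frac{(g_{k+1}^Ty_k)\,d_k-(g_{k+1}^Td_k)\,y_k}{w_k}. \tag{4.1}$$

The HS version has $w_k=d_k^Ty_k$, and the PRP version has $w_k=\|g_k\|^2$.

**Corollary 4.4.** *Theorems 3.2, 3.4 and 3.6 hold for the three-term HS method under the hypotheses stated for $\rho=0$. They hold for the three-term PRP method under the hypotheses stated for $\rho=1$.*

**Proof.** The direction formula enters Section 3 only through Lemma 3.1 and $d_0=-g_0$. Both methods satisfy $g_k^Td_k=-\|g_k\|^2$, so (4.1) reads

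$$d_{k+1}=-g_{k+1}+\frac{(g_{k+1}^Ty_k)u_k-b_ky_k}{h_k},$$

where $h_k=a_k+b_k$ for HS and $h_k=a_k$ for PRP. Since $|b_k|\le\|g_{k+1}\|$,

$$\|d_{k+1}\|\le\|g_{k+1}\|\Big(1+\frac{2\|y_k\|}{h_k}\Big),\qquad 
\operatorname{dist}(d_{k+1},\mathbb Ru_k)\le\|g_{k+1}\|+\frac{|b_k|}{h_k}\|y_k\| .$$

The proof of Lemma 3.1 now applies with $\tilde d=d_{k+1}$ and the same $\kappa$. $\square$

## 5 Counterexamples

Assumption B cannot be omitted from Theorem 3.2. In the three-variable example of Powell [17], $f$ is twice continuously differentiable with bounded level sets. The PRP method takes the first stationary point along each search direction, and the gradients stay away from zero. These steps satisfy (1.7) and, by Lemma 2.1(c), Condition R.

Condition R cannot be omitted either, even when all our assumptions on $f$ hold. The construction below is a variant of the planar cycles of Powell [17] and Dai [3].

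**Proposition 5.1.** *There are $f\in C^\infty(\mathbb R^2)$ and $x_0$ satisfying Assumptions A–D with the following property. For all $\rho\in[0,1]$, $\delta\in(0,1/256]$ and $\sigma\in(\delta,1)$, Algorithm 2.1 admits strong Wolfe steps with $\inf_k\|g_k\|>0$.*

**Proof.** Let $\lambda=5/27$, and prescribe

$$x_0=(-17,27),\quad x_1=(-18,18),\quad x_2=(-15,-27),\quad x_{k+3}=\operatorname{diag}(-1,\lambda)\,x_k,$$

$$g_0=(27,5),\quad g_1=(-18,2),\quad g_2=(-15,-1),\quad g_{k+3}=\operatorname{diag}(-\lambda,1)\,g_k .$$

Then $s_0=(-1,-9)$, $s_1=(3,-45)$, $s_2=(32,32)$ and $s_3=(1,-5/3)$. A shift of both indices by three multiplies $g_i^Ts_j$ by $\lambda$. Checking $k=0,1,2$ therefore shows that, for all $k$,

$$g_{k+1}^Ts_k=0,\qquad s_{k+1}^Ty_k=0,\qquad g_k^Ts_k<0. \tag{5.1}$$

The first three values of $g_k^Ts_k$ are $-72,-144,-512$.

Hermite interpolation in $t^2$ gives an even polynomial $G$ of degree at most $10$ with values $5,2,-1$ and derivatives $1,-1,5/9$ at $t=-17,-18,-15$, respectively. Put

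$$H(t)=\big[(t^2-15^2)(t^2-17^2)(t^2-18^2)\big]^2,\qquad F(t,w)=wG(t)+H(t)(t^2+w^2).$$

Then $\nabla F(x_k)=g_k$ and $F(x_{k+3})=\lambda F(x_k)$. The first four values of $F(x_k)$ are $135,36,27,25$. Hence (1.5) holds for $\delta\le1/256$.

The polynomial $F$ is constant on no line. Indeed, it has degree $14$ on each nonvertical line, and $G$ and $H$ have no common zero.

Let $\chi(r)=\exp(r-1/r)$ for $r>0$ and $\chi(r)=0$ otherwise. Put

$$f(x)=F(x)+\chi(\|x\|^2-1600).$$

This function is smooth and coercive. It agrees with $F$, together with all derivatives, on the disc $\|x\|\le40$, which contains every $x_k$. Outside this disc, $f$ is analytic and tends to infinity along every ray. So at every point and in every direction, some derivative of positive order is nonzero. By compactness, the order is bounded on each disc.

The stationary points of $f$ form a compact set disjoint from the closure of $\{x_k\}$. Take a smooth compactly supported function $\xi$ that equals one near the former set and zero near the latter. Add $\xi(x)\,z^Tx$ to $f$. By Sard's theorem, for almost every sufficiently small $z\in\mathbb R^2$, all stationary points of the new function are nondegenerate. This gives Assumption D. Assumptions A and C persist for small $z$. Assumption C implies Assumption B, because it makes the solutions of $f(x+tu)=f(x)$ isolated.

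Since $g_0^Ts_0<0$, there is a symmetric positive definite matrix $S$ with $Sg_0=-s_0$. The change of variables $x=S^{1/2}\hat x$ preserves (5.1), the Wolfe conditions and Assumptions A–D. In the new variables, $s_0=-g_0$.

After a step with $g_{k+1}^Td_k=0$, Algorithm 2.1 produces a descent direction orthogonal to $y_k$. In the plane this determines a ray, which by (5.1) is the ray of $s_{k+1}$. The algorithm can therefore follow the prescribed sequence. In the original variables $\|g_k\|\ge1$ for all $k$, so the gradients are bounded away from zero in the new variables as well. $\square$

## 6 Conclusions

Strong convexity can be removed from the convergence theorem for the two-term HS method while keeping the search direction and the Wolfe conditions. With a randomized bracketing search and $\rho<1$, the gradients are almost surely $p$-summable, for some finite $p$, on every analytic function with a bounded level set. The expected iteration count is then $O(\varepsilon^{-p})$. For generic smooth functions with a bounded level set, one may take $p=2n$.

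The results concern gradients and iteration counts, and the constants depend on $f$ and $\Omega$. We have not shown that the exponent $p$ is optimal, or that the iterates converge to a single point in the nonconvex case.
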